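# A restarted Riemannian conjugate gradient method with path extrapolation and superlinear convergence at degenerate critical points of analytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast local rates for Riemannian conjugate gradient (CG) methods are usually derived from a positive definite Hessian or from uniform convexity. This paper gives a method for which analyticity can replace both. The method adds to the objective a small multiple of the squared distance to a fixed anchor, solves the regularized problems by restarted CG cycles, and extrapolates their solutions in a fractional power of the regularization parameter. Suppose that the manifold is embedded and real analytic, and that the method starts inside a compact sublevel set of a smooth objective with a suitably small parameter. Suppose also that, near each critical point in this set, either the objective is analytic or its gradient norm is bounded below by a power of the distance to that point. Then, for almost every anchor and in exact arithmetic, the iterates converge to a critical point and reach accuracy $\varepsilon$ after $O(\log\log(1/\varepsilon))$ function and gradient evaluations. The constants depend on the problem, but the method does not need to know them. The Hessian may have any rank, analytic critical points need not be isolated, and only a fixed number of vectors is stored. In particular, the bound holds near a unique minimizer with growth of any finite order.

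**Keywords:** conjugate gradient method; Riemannian optimization; restart strategy; singular Hessian; Puiseux expansion; superlinear convergence

**Mathematics Subject Classification:** 65K05, 90C30, 32B20

## 1. Introduction

We ask how fast the problem

$$\min f(x),\quad \text{s.t. } x\in\mathcal M, \tag{1.1}$$

can be solved from values and gradients of $f$ when $\mathcal M$ is a $d$-dimensional Riemannian manifold and the Hessian at the solution may be singular. Singular Hessians occur in standard applications. A repeated extreme eigenvalue makes the minimizers of the Rayleigh quotient nonisolated [1], and an overestimated rank in matrix factorization leaves only fourth-order growth [2].

The conjugate gradient (CG) method of Hestenes and Stiefel [3] terminates finitely on strictly convex quadratics. Cohen [4] showed that restarted nonlinear CG methods inherit this property as $d$-step quadratic convergence when the Hessian at the minimizer is positive definite. Smith [5] carried this result to manifolds. Yuan and Stoer [6] derived CG directions from a quadratic model on a two-dimensional subspace, and Dai and Kou [7] equipped the model with Barzilai–Borwein curvature estimates. Recently, Xing, Chen and Tang [8] combined this subspace technique with a nonmonotone line search and restarts in a Riemannian method called SRCG-NWR. Their R-linear rate requires a unique minimizer, uniform retraction-convexity, an isometric vector transport and bounded stepsizes.

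For that method, the convexity hypothesis cannot simply be dropped. With bounded stepsizes, its steps have length at most $C\sqrt{k+1}\,\|\operatorname{grad}f(x_k)\|$. If $f(x)=x^4$ near the origin, this gives $|x_{k+1}|\ge |x_k|(1-4C\sqrt{k+1}\,x_k^2)$. R-linear convergence would make a tail product of these factors positive, which is impossible unless some iterate is exactly zero.

Several approaches reach beyond the nondegenerate case. For analytic functions, the Łojasiewicz inequality gives convergence rates, but they are sublinear when its exponent exceeds $1/2$ [9]. For exponent $1/2$, Rebjock and Boumal [10] proved superlinear convergence of trust regions with truncated CG. Davis, Drusvyatskiy and Jiang [2] obtained the bound $O(\log^2(1/\varepsilon))$ for an adaptive gradient method under fourth-order growth, with constant Hessian rank along the solution set; see also [11]. Newton's method can be accelerated at simple singularities [12], and deflation restores its quadratic rate at isolated singular roots by adding differentiated equations [13]. Tensor methods converge superlinearly when their order is large relative to the degeneracy [14, 15]. They use higher derivatives, however, and each step minimizes a polynomial model that inherits the degeneracy of $f$. Difference approximations can replace the derivatives, but the subproblem remains.

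The closest ideas come from path following. Extrapolation along a path of regularized solutions goes back to Fiacco and McCormick [16]. Morgan, Sommese and Wampler [17] computed singular endpoints of homotopy paths from fractional power series. Stoer, Wechs and Mizuno [18] used a square-root parametrization to obtain superlinear interior-point methods for degenerate complementarity problems. Basu and Mohammad-Nezhad [19] studied such reparametrizations in semidefinite optimization. We take fractional-power extrapolation from this literature.

### 1.1. Contributions

We work with a $C^\infty$ objective on an embedded real-analytic manifold, inside a compact sublevel set. Each critical point in this set is assumed to be analytic or of finite order (Assumption 2).

(i) We regularize $f$ by $\frac{\mu}{2}|x-a|^2$. Using a theorem of Pawłucki [20], we show that for almost every anchor $a$ the regularized critical points lie on finitely many branches, each smooth in a root of $\mu$. Whatever the singularity, the inverse Hessian along these branches is $O(1/\mu)$, and an error bound holds with the same factor. All tolerances of a path-following method can therefore be fixed in advance, and only one integer has to be searched for.

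(ii) We construct a method that stores a fixed number of vectors and uses only values and gradients of $f$. For almost every anchor, it converges to a critical point and reaches accuracy $\varepsilon$ within

$$C_0+O\big(d\,q_*^2\log(2q_*)\,\log\log(1/\varepsilon)\big)$$

evaluations. Here $q_*$ bounds the orders of the roots in (i), the implied constant is absolute, and $C_0$ depends on the problem and the input. No convexity, Hessian rank condition or isometric transport is assumed. To our knowledge, no published method with this storage has been proved to converge even linearly on this class.

(iii) For analytic objectives, the limit is a global minimizer if the initial value is close enough to the minimum and the initial parameter is small. The same holds for a $C^\infty$ objective whose unique minimizer has growth of any finite order. For fourth-order growth at a unique minimizer one can take $q_*=3$, so the dependence on $\varepsilon$ falls from $\log^2(1/\varepsilon)$ in [2] to $\log\log(1/\varepsilon)$.

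These results are asymptotic and assume exact arithmetic. We do not bound $C_0$. Unlike the bounds in [2, 11], our count contains the factor $d$.

### 1.2. Organization and preliminaries

Section 2 describes the regularization paths. Section 3 presents the method and its global convergence. The superlinear rate is proved in Section 4 and applied in Section 5. Section 6 gives conclusions.

Throughout, $\mathcal M\subset\mathbb R^n$ is an embedded real-analytic submanifold of dimension $d\ge1$, and $f$ is $C^\infty$. The metric is any $C^\infty$ Riemannian metric, with norm $\|\cdot\|$, distance $\operatorname{dist}$, gradient $\operatorname{grad}$ and Hessian $\operatorname{Hess}$. The retraction $R:T\mathcal M\to\mathcal M$ is $C^\infty$, with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$ [1]. We write $\mathcal T_\xi=\mathrm DR_x(\xi)$, and $\mathcal T_\xi^*$ for its adjoint.

The Euclidean norm is $|\cdot|$, and $P_x$ is the orthogonal projector of $\mathbb R^n$ onto $T_x\mathcal M$. For a function $\varphi$ on $\mathcal M$, the gradient in the induced Euclidean metric is $\nabla\varphi(x)\in T_x\mathcal M$. On compact sets, $|\nabla\varphi|$ and $\|\operatorname{grad}\varphi\|$ are comparable. Unless stated otherwise, constants written as $C$ or hidden in $O(\cdot)$ may depend on the problem and the anchor, but not on $\mu$, the iteration number or the current point.

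## 2. Regularization paths

The following two assumptions describe the class of problems.

**Assumption 1.** *For some $\bar f>\inf f$, the set $K=\{x\in\mathcal M: f(x)\le\bar f\}$ is compact.*

**Assumption 2.** *Each critical point $\bar x\in K$ of $f$ satisfies at least one of the following conditions:*

*(a) $f$ is real analytic near $\bar x$;*

*(b) there are $c>0$ and an integer $s\ge1$ such that $|\nabla f(x)|\ge c|x-\bar x|^s$ near $\bar x$.*

A restriction of this kind is natural. Already for univariate $C^\infty$ equations with zeros of infinite multiplicity, the linear rate of bisection is asymptotically nearly optimal [21].

For $b\in\mathbb R^n$, put $\psi_b(x)=\frac12|x-b|^2$. Once an anchor $a$ is fixed, write $f_\mu=f+\mu\psi_a$. We will repeatedly use the identities

$$\nabla\psi_b(x)=P_x(x-b),\qquad \nabla\psi_{b+e}(x)=\nabla\psi_b(x)-e\quad (e\in T_x\mathcal M). \tag{2.1}$$

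They show that a residual in the regularized gradient can be absorbed by moving the anchor.

**Definition 1.** *Let $\varphi$ be smooth near a compact set $B\subset\mathcal M$. A point $a\in\mathbb R^n$ is admissible for $(\varphi,B)$ with index $q_*$ if the following data exist: a number $\bar\mu>0$, a closed ball $V$ of positive radius centered at $a$, and finitely many integers $q_i\in[1,q_*]$ and $C^\infty$ maps $X_i$ from a neighborhood of $[0,\bar\mu^{1/q_i}]\times V$ into $\mathcal M$. For all $\mu\in(0,\bar\mu]$ and $b\in V$, they must satisfy:*

*(i) every $X_i(\mu^{1/q_i},b)$ is a critical point of $\varphi+\mu\psi_b$;*

*(ii) every critical point of $\varphi+\mu\psi_b$ in $B$ is one of these points.*

We call the maps $X_i$ branches. Both properties persist when $\bar\mu$ and $V$ are reduced.

We use two results from subanalytic geometry.

**(F1)** [22] Sets described by polynomials and by analytic functions restricted to compact balls are definable in the o-minimal structure $\mathbb R_{\rm an}$, as are their projections. Definable sets are subanalytic. Given finitely many definable subsets of $\mathbb R^m$, there is a finite cylindrical decomposition of $\mathbb R^m$ into definable analytic cells such that each subset is a union of cells. The dimension of a definable set is at most the dimension of a projection plus the largest dimension of a fiber.

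**(F2)** [20] Let $\Gamma\subset\mathbb R^n$ be an open ball, and let $\Theta:\Gamma\times(0,\beta)\to\mathbb R^n$ be bounded and analytic, with subanalytic graph. Then there are an integer $q\ge1$ and a subanalytic set $Z\subset\Gamma$ with $\dim Z<n$ such that, for each $a\in\Gamma\setminus Z$, the map $(t,b)\mapsto\Theta(b,t^q)$, $t>0$, extends analytically to a neighborhood of $(0,a)$.

**Lemma 1.** *Let $B\subset\mathcal M$ be a closed ball in an analytic chart, and let $\varphi$ be analytic near $B$. Then almost every $a$ is admissible for $(\varphi,B)$, with analytic branches that lie in $B$ for $t\ge0$.*

*Proof.* The set

$$\Sigma=\{(b,\mu,x):\ \mu>0,\ x\in B,\ \nabla\varphi(x)+\mu P_x(x-b)=0\}$$

is definable. For fixed $(\mu,x)$, the possible $b$ form an affine space of dimension $n-d$. Hence $\dim\Sigma\le n+1$.

Take an analytic cylindrical decomposition in the coordinate order $(b,\mu,x)$ that is compatible with $\Sigma$ and with $\{\mu=0\}$. The open cells of the induced decomposition of $b$-space cover almost all of $\mathbb R^n$. Above such a cell $W$ there is a cell

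$$\Omega=\{(b,\mu): b\in W,\ 0<\mu<\beta(b)\},$$

where $\beta$ is positive and continuous, or identically infinite. Since $\dim\Omega=n+1\ge\dim\Sigma$, the part of $\Sigma$ above $\Omega$ is a finite union of graphs of definable analytic maps $\Theta_i:\Omega\to B$.

Cover $W$ by countably many open balls $\Gamma$ whose closures lie in $W$. On each of them, $\beta$ has a positive lower bound, so (F2) applies to every $\Theta_i$. For $a$ outside a null set, we obtain analytic extensions $X_i(t,b)$ of $\Theta_i(b,t^{q_i})$ near $(0,a)$. They lie in the closed set $B$ for $t\ge0$. They also lie in $\mathcal M$ for small negative $t$, because the local analytic equations of $\mathcal M$ hold for $t>0$. These maps satisfy Definition 1. □

The next lemma transfers this structure from a Taylor polynomial to a smooth function.

**Lemma 2.** *If $\bar x$ satisfies Assumption 2(b), then there is a closed chart ball $B$ centered at $\bar x$ such that almost every $a$ is admissible for $(f,B)$.*

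*Proof.* Let $T$ be the Taylor polynomial of $f$ of degree $s+1$ in an analytic chart at $\bar x$, and put $E=\nabla(f-T)$. Then $|E(x)|=O(|x-\bar x|^{s+1})$. Choose $B$ so small that both $|\nabla f|$ and $|\nabla T|$ are at least $\frac c2|x-\bar x|^s$ on $B$. If $b$ is bounded and $x\in B$ is critical for either $f+\mu\psi_b$ or $T+\mu\psi_b$, then $|x-\bar x|^s\le C\mu$. Therefore

$$|E(x)|\le C\mu^{1+1/s}. \tag{2.2}$$

Let $a$ be admissible for $(T,B)$, with integers $q_i$ and branches $Y_i$ from Lemma 1. By (2.2), the smooth map $E(Y_i(t,b))$ is $o(t^{q_i})$ as $t\downarrow0$. Taylor's formula gives, near $(0,a)$,

$$E(Y_i(t,b))=t^{q_i}e_i(t,b),$$

where $e_i$ is smooth and $e_i(0,b)=0$. Thus $\Lambda_i(t,b)=(t,b+e_i(t,b))$ is a local diffeomorphism that fixes $(0,a)$. Define $X_i=Y_i\circ\Lambda_i^{-1}$.

For $t>0$, identity (2.1) shows that $Y_i(t,b)$ is critical for $f+t^{q_i}\psi_{b+e_i(t,b)}$. This proves property (i).

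Conversely, let $x\in B$ be critical for $f+\mu\psi_{b'}$, with $\mu$ small and $b'$ near $a$. Put $b=b'-E(x)/\mu$. By (2.2), $b$ is near $a$, and by (2.1), $x$ is critical for $T+\mu\psi_b$. Hence $x=Y_i(t,b)$ for some $i$, with $t=\mu^{1/q_i}$. Then $E(x)/\mu=e_i(t,b)$, so $\Lambda_i(t,b)=(t,b')$ and $x=X_i(t,b')$. This proves property (ii). □

**Theorem 1.** *Under Assumptions 1 and 2, almost every $a\in\mathbb R^n$ is admissible for $(f,K)$ with some finite index $q_*$.*

*Proof.* The critical points of $f$ in $K$ form a compact set. Cover it by the interiors of finitely many balls to which Lemma 1 or Lemma 2 applies. Almost every $a$ is admissible for all these balls. On the rest of $K$, $|\nabla f|$ has a positive lower bound, so $f+\mu\psi_b$ has no critical point there when $\mu$ is small and $b$ is near $a$. The union of the finitely many families of branches satisfies Definition 1. □

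For an admissible anchor, write $\chi_i(t)=X_i(t,a)$. Smooth dependence on the anchor yields the two estimates on which the method rests.

**Lemma 3.** *Suppose that Assumption 1 holds and that $a$ is admissible for $(f,K)$. For all sufficiently small $\mu>0$:*

*(i) $\operatorname{Hess}f_\mu(\chi_i(\mu^{1/q_i}))$ is invertible for every $i$, and its inverse has norm at most $C/\mu$;*

*(ii) if $x\in K$ and $\|\operatorname{grad}f_\mu(x)\|\le\mu^2$, then for some $i$,*

$$\operatorname{dist}\big(x,\chi_i(\mu^{1/q_i})\big)\le C\|\operatorname{grad}f_\mu(x)\|/\mu .$$

*Proof.* (i) Put $t=\mu^{1/q_i}$ and $y=\chi_i(t)$, and let $\zeta\in T_y\mathcal M$. Choose $e\in\mathbb R^n$ with $|e|\le C\|\zeta\|$ such that the function $\ell(x)=e^{\mathsf T}x$ has $\operatorname{grad}\ell(y)=\zeta$. The function $\psi_{a+\sigma e}-\psi_a+\sigma\ell$ is constant on $\mathcal M$. Hence the curve $y(\sigma)=X_i(t,a+\sigma e)$ satisfies

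$$\operatorname{grad}f_\mu(y(\sigma))=\sigma\mu\operatorname{grad}\ell(y(\sigma)).$$

Covariant differentiation at $\sigma=0$ gives $\operatorname{Hess}f_\mu(y)[y'(0)]=\mu\zeta$. Since $X_i$ is smooth up to $t=0$, we have $\|y'(0)\|\le C\|\zeta\|$. As $\zeta$ is arbitrary, (i) follows.

(ii) Put $b=a+\nabla f_\mu(x)/\mu$. Then $|b-a|\le C\|\operatorname{grad}f_\mu(x)\|/\mu\le C\mu$, so $b\in V$. By (2.1), $x$ is critical for $f+\mu\psi_b$. Hence $x=X_i(\mu^{1/q_i},b)$ for some $i$. The estimate follows because $X_i$ is Lipschitz in $b$. □

## 3. The proposed method

Each iteration tries to pass from an approximate critical point of $f_\mu$ to one of $f_{\mu^2}$. We first construct the search direction, and then state the algorithm and prove global convergence.

### 3.1. The search direction

Fix the current point $x$. All computations for one direction take place in the Euclidean space $T_x\mathcal M$. For $\nu>0$, the gradient of $f_\nu\circ R_x$ is

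$$G_\nu(\xi)=\mathcal T_\xi^*\operatorname{grad}f_\nu(R_x(\xi)).$$

One value of $G_\nu$ requires one gradient of $f$.

Let $H=\mathrm DG_\nu(\xi)$, which is self-adjoint. The following cycle computes a Newton step by CG, with gradient differences in place of products with $H$. Since $H$ may be indefinite, CG is applied to $H^2$, as in Craig's method [23]. With exact products, each inner step solves the two-dimensional subspace problem of [6, 8] for the quadratic $\frac12\langle z,H^2z\rangle-\langle r_0,z\rangle$.

---

**Algorithm 1** One CG cycle for $G_\nu$ from a point $\xi$ with $G_\nu(\xi)\ne0$.

**Step 0:** Set $\gamma=\|G_\nu(\xi)\|$, $h=\gamma^{9d+5}$, $r_0=p_0=-G_\nu(\xi)/\gamma$, $s_0=0$ and $j=0$. Write $\Delta(p)=(G_\nu(\xi+hp)-G_\nu(\xi))/h$.

**Step 1:** If $j=d$ or $\|r_j\|\le\gamma$, return $\xi+\gamma s_j$.

**Step 2:** Compute $u_j=\Delta(p_j)$ and $w_j=\Delta(u_j)$. If $u_j=0$, return $\xi$. Otherwise, set

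$$\alpha_j=\frac{\|r_j\|^2}{\|u_j\|^2},\qquad s_{j+1}=s_j+\alpha_ju_j,\qquad r_{j+1}=r_j-\alpha_jw_j,$$

$$\beta_j=\frac{\|r_{j+1}\|^2}{\|r_j\|^2},\qquad p_{j+1}=r_{j+1}+\beta_jp_j.$$

**Step 3:** Increase $j$ by one and return to Step 1.

---

A cycle uses at most $2d+1$ gradients, regardless of the condition number of $H$.

**Lemma 4.** *Suppose that Assumption 1 holds, and fix $L>0$. The following is true for all sufficiently small $\mu$. If $x\in K$, $0<\nu\le1$, $\|\xi\|\le1$, $\|H^{-1}\|\le L/\mu$ and $0<\gamma\le\mu^5$, then the output $\xi^+$ of Algorithm 1 satisfies*

$$\|\xi^+-\xi\|\le 2L\gamma/\mu,\qquad \|G_\nu(\xi^+)\|\le\gamma^{3/2}.$$

*Proof.* By compactness, $\|H\|\le C$, and $\Delta(p)=Hp+O(h\|p\|^2)$ whenever $h\|p\|\le1$.

Let hats denote the recursion of Step 2 with $\Delta$ replaced by $H$. This is linear CG for $H^2z=r_0$, and $H\hat s_j=r_0-\hat r_j$. Its residual vanishes after at most $d$ steps. Until then, the standard CG relations [3] give

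$$\|H^{-1}\hat r_j\|\le\|H^{-1}r_0\|,\qquad \|\hat r_j\|\le\|\hat p_j\|,\qquad \|H\hat p_j\|\le\|H\hat r_j\|.$$

Since $\|H^{-1}\|\le L\gamma^{-1/5}$, the numbers $\|\hat r_j\|$, $\|\hat p_j\|$, $\|\hat u_j\|$, $\|\hat w_j\|$ and $\hat\alpha_j$ are all $O(\gamma^{-2/5})$. In particular, they are at most $\gamma^{-1}$.

Put $\epsilon_j=\gamma^{9(d-j)+3}$. We claim that, as long as the cycle runs, each of $r_j,p_j,s_j$ is within $\epsilon_j$ of its hatted counterpart. This holds for $j=0$. Suppose that it holds at an index $j$ at which Step 2 is reached. Then $\epsilon_j\le\gamma^{12}$ and $\|r_j\|>\gamma$. It follows that $\|\hat r_j\|\ge\gamma/2$ and $\|\hat u_j\|\ge\mu\gamma/(2L)\ge\gamma^2$.

Because $h\gamma^{-2}=\epsilon_0\le\epsilon_j$, we have $u_j=\hat u_j+O(\epsilon_j)$ and $w_j=\hat w_j+O(\epsilon_j)$. Thus $u_j\ne0$ and $\alpha_j=\hat\alpha_j(1+O(\epsilon_j\gamma^{-2}))$. The update formulas then give, in turn,

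$$\|s_{j+1}-\hat s_{j+1}\|+\|r_{j+1}-\hat r_{j+1}\|=O(\epsilon_j\gamma^{-4}),\qquad \|r_{j+1}\|^2-\|\hat r_{j+1}\|^2=O(\epsilon_j\gamma^{-5}),$$

$$\beta_j-\hat\beta_j=O(\epsilon_j\gamma^{-7}),\qquad \|p_{j+1}-\hat p_{j+1}\|=O(\epsilon_j\gamma^{-8}),$$

where the last two estimates use $\hat\beta_j\le4\gamma^{-4}$. Since $\epsilon_{j+1}=\epsilon_j\gamma^{-9}$, the claim follows for small $\mu$.

The cycle therefore stops in Step 1, at some index $m\le d$. Either $m=d$ and $\hat r_m=0$, or $\|\hat r_m\|\le2\gamma$. In both cases,

$$\|Hs_m-r_0\|\le2\gamma+C\gamma^3\le3\gamma,$$

and so $\|s_m\|\le2L/\mu$. Finally,

$$G_\nu(\xi+\gamma s_m)=\gamma(Hs_m-r_0)+O(\gamma^2/\mu^2)=O(\gamma^{8/5}),$$

whose norm is at most $\gamma^{3/2}$ for small $\mu$. □

We now define the direction $\eta(x,\mu,q)$ for a trial integer $q\ge1$. Set

$$t=\mu^{1/q},\quad N=12q,\quad J_q=\lceil\log_{3/2}(N+3)\rceil,\quad \tau_l=t(1+l\mu^5)\quad(0\le l\le N). \tag{3.1}$$

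For each $l$, start from $\xi=0$ and apply Algorithm 1 with $\nu=\tau_l^q$, restarting it from its own output. Stop after $J_q$ cycles, or earlier if $\|G_\nu(\xi)\|\le\mu^{5N+15}$. Call the result $\xi_l$. The direction is the value at $t^2$ of the polynomial that interpolates these vectors:

$$\eta(x,\mu,q)=\sum_{l=0}^N\omega_l\xi_l,\qquad \omega_l=\prod_{m\ne l}\frac{t^2-\tau_m}{\tau_l-\tau_m}. \tag{3.2}$$

### 3.2. Algorithm description

A descent routine $\mathcal D$ serves as a safeguard. Given $\mu>0$ and a point $y$ with $f_\mu(y)\le\bar f$, it must return, after finitely many evaluations, a point $x=\mathcal D(\mu,y)$ such that

$$\|\operatorname{grad}f_\mu(x)\|\le\mu^6,\qquad f_\mu(x)\le f_\mu(y). \tag{3.3}$$

Under Assumption 1, the set $\{f_\mu\le\bar f\}\subset K$ is compact, so steepest descent with Armijo backtracking has this property [1, Section 4.3]. SRCG-NWR can also be used whenever $f_\mu$ satisfies the hypotheses of [8, Theorem 2].

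---

**Algorithm 2** Restarted Riemannian CG method with path extrapolation.

**Step 0:** Choose $a\in\mathbb R^n$, $z\in\mathcal M$ and $\mu_0\in(0,\frac12]$. Set $x_0=\mathcal D(\mu_0,z)$ and $k=0$.

**Step 1:** For $q=1,\dots,k+1$ in turn, compute $\eta=\eta(x_k,\mu_k,q)$ and $x^+=R_{x_k}(\eta)$, and test whether

$$\|\operatorname{grad}f_{\mu_k^2}(x^+)\|\le\mu_k^{12},\qquad \|\eta\|\le\mu_k^{1/(2q)},\qquad f_{\mu_k^2}(x^+)\le f_{\mu_k}(x_k)+\mu_k. \tag{3.4}$$

At the first success, set $x_{k+1}=x^+$ and $\mu_{k+1}=\mu_k^2$, and go to Step 3.

**Step 2:** If all trials fail, set $\mu_{k+1}=\mu_k/2$ and $x_{k+1}=\mathcal D(\mu_{k+1},x_k)$.

**Step 3:** Increase $k$ by one and return to Step 1.

---

**Remark 1.** *(a) The sum (3.2) can be accumulated one term at a time. With either safeguard above, the method therefore stores a fixed number of vectors. Step 1 performs a bounded number of vector operations per gradient evaluation.*

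*(b) The last condition in (3.4) is a nonmonotone acceptance rule with a vanishing slack, as in [8].*

*(c) The increment $h$ and the spacing of the nodes are high powers of small numbers. They were chosen to keep the proofs short, and the scheme is not intended for double precision as it stands.*

### 3.3. Convergence analysis

We assume that the input satisfies

$$f_{\mu_0}(z)+2\mu_0\le\bar f. \tag{3.5}$$

This holds whenever $f(z)<\bar f$ and $\mu_0$ is small. Global convergence needs neither Assumption 2 nor a generic anchor.

**Theorem 2.** *Under Assumption 1 and (3.5), Algorithm 2 is well defined, and for every $k$,*

$$x_k\in K,\qquad \|\operatorname{grad}f_{\mu_k}(x_k)\|\le\mu_k^6. \tag{3.6}$$

*Moreover, $f_{\mu_k}(x_k)+2\mu_k$ is nonincreasing, and $\|\operatorname{grad}f(x_k)\|\le C\mu_k\to0$.*

*Proof.* Put $\Phi_k=f_{\mu_k}(x_k)+2\mu_k$. By (3.3) and (3.5), $\Phi_0\le\bar f$. Every iteration gives $\mu_{k+1}\le\mu_k/2$. If Step 1 succeeds, then (3.4) yields $\Phi_{k+1}\le\Phi_k$. Otherwise, $\psi_a\ge0$ gives $f_{\mu_{k+1}}(x_k)\le f_{\mu_k}(x_k)\le\bar f$. Thus $\mathcal D$ terminates, and again $\Phi_{k+1}\le\Phi_k$.

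By induction, $f(x_k)\le\Phi_k\le\bar f$ for all $k$. The gradient bound in (3.6) is enforced by (3.3) or (3.4). The last assertion follows because $\operatorname{grad}\psi_a$ is bounded on $K$. □

## 4. R-superlinear convergence

Theorem 2 says nothing about the cost of the safeguard, which may grow as $\mu$ decreases. The next lemma implies that it is called only finitely often.

**Lemma 5.** *Suppose that Assumption 1 holds and that $a$ is admissible for $(f,K)$ with index $q_*$. There is $\mu_*>0$ with the following property. If $0<\mu\le\mu_*$, $x\in K$ and $\|\operatorname{grad}f_\mu(x)\|\le\mu^6$, then $\eta(x,\mu,q)$ passes the tests (3.4), with $(x_k,\mu_k)=(x,\mu)$, for some $q\le q_*$.*

*Proof.* All estimates below hold for sufficiently small $\mu$, uniformly in $x\in K$ and over the finitely many branches. By Lemma 3(ii), there is a branch $\chi=\chi_i$ such that, with $q=q_i$ and $t=\mu^{1/q}$,

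$$\operatorname{dist}(x,\chi(t))\le C\mu^5. \tag{4.1}$$

We show that this $q$ succeeds.

*Conditioning in the tangent space.* Since $K$ is compact, $R_x$ has a local inverse on a ball about $x$ whose radius is independent of $x\in K$. The derivatives of each order of this inverse are uniformly bounded. Hence

$$\Xi(\tau)=R_x^{-1}(\chi(\tau)),\qquad 0\le\tau\le2t,$$

is well defined and has uniformly bounded derivatives up to order $N+1$. It satisfies $\|\Xi(t)\|\le C\mu^5$ and $G_{\tau^q}(\Xi(\tau))=0$ for $\tau>0$.

As $\chi(t)$ is critical for $f_\mu$,

$$H_0:=\mathrm DG_\mu(\Xi(t))=\mathcal T_{\Xi(t)}^*\operatorname{Hess}f_\mu(\chi(t))\,\mathcal T_{\Xi(t)}.$$

Lemma 3(i) gives $\|H_0^{-1}\|\le C/\mu$. If $|\nu-\mu|\le\mu^2$ and $\|\xi\|\le\mu^2$, then $\mathrm DG_\nu(\xi)=H_0+O(\mu^2)$. The same estimate holds for the average of $\mathrm DG_\nu$ over any segment in this ball. Consequently, there is a constant $L$ such that

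$$\|\mathrm DG_\nu(\xi)^{-1}\|\le\frac L\mu,\qquad \|\xi-\xi'\|\le\frac L\mu\|G_\nu(\xi)-G_\nu(\xi')\| \tag{4.2}$$

whenever $|\nu-\mu|\le\mu^2$ and $\|\xi\|,\|\xi'\|\le\mu^2$.

*Accuracy of the samples.* Fix $l$ and put $\nu=\tau_l^q$. By (3.1), $|\nu-\mu|\le C\mu^6$. Hence $\|G_\nu(0)\|\le C\mu^6\le\mu^5$. Also, $\|\Xi(\tau_l)\|\le C\mu^5$.

Apply Lemma 4 inductively. After $j$ cycles, the gradient norm is at most $\mu^{5(3/2)^j}$. The total displacement is at most

$$\frac{2L}{\mu}\sum_{j\ge0}\mu^{5(3/2)^j}\le C\mu^4\le\mu^2,$$

so (4.2) remains available for every cycle. By the choice of $J_q$, either stopping rule gives $\|G_\nu(\xi_l)\|\le\mu^{5N+15}$. The second inequality in (4.2) now yields

$$\|\xi_l-\Xi(\tau_l)\|\le L\mu^{5N+14}. \tag{4.3}$$

*Accuracy of the extrapolation.* The nodes and the point $t^2$ lie in $[0,2t]$, and distinct nodes are at least $t\mu^5$ apart. Thus $|\omega_l|\le2^N\mu^{-5N}$. The Lagrange remainder formula, applied to each component of $\Xi$, gives

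$$\Big\|\sum_{l=0}^N\omega_l\,\Xi(\tau_l)-\Xi(t^2)\Big\|\le Ct^{N+1}=Ct\mu^{12}.$$

By (4.3), the sample errors contribute at most $C\mu^{14}$. Therefore $\eta=\eta(x,\mu,q)$ and $x^+=R_x(\eta)$ satisfy

$$\|\eta-\Xi(t^2)\|\le Ct\mu^{12},\qquad \operatorname{dist}(x^+,\chi(t^2))\le Ct\mu^{12}. \tag{4.4}$$

*The three tests.* The point $\chi(t^2)$ is critical for $f_{\mu^2}$. Hence (4.4) gives $\|\operatorname{grad}f_{\mu^2}(x^+)\|\le Ct\mu^{12}\le\mu^{12}$. Next, $\|\eta\|\le Ct\le t^{1/2}=\mu^{1/(2q)}$. Finally, criticality along the branch implies

$$\frac{d}{d\tau}f(\chi(\tau))=-\tau^q\frac{d}{d\tau}\psi_a(\chi(\tau))=O(\tau^q).$$

Thus $|f(\chi(t^2))-f(\chi(t))|\le Ct\mu$. Together with (4.1) and (4.4), this gives

$$f_{\mu^2}(x^+)\le f(x)+C(t\mu+\mu^2)\le f_\mu(x)+\mu.$$

All conditions in (3.4) hold. □

The main result follows.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $a$ be admissible for $(f,K)$ with index $q_*$; by Theorem 1, almost every anchor has such an index. Run Algorithm 2 in exact arithmetic from any input satisfying (3.5). Then $\{x_k\}$ converges to a critical point $x^*$ of $f$ with $f(x^*)\le f_{\mu_0}(z)+2\mu_0$. There is $k_0$ such that, for all $k\ge k_0$,*

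$$\operatorname{dist}(x_k,x^*)\le C\,\theta^{\,2^{k-k_0}},\qquad \theta=2^{-1/(2q_*)}, \tag{4.5}$$

*and iteration $k$ uses at most*

$$W=\sum_{q=1}^{q_*}\big[(12q+1)J_q(2d+1)+2\big]$$

*function and gradient evaluations. Here $W=O(d\,q_*^2\log(2q_*))$ with an absolute constant. Consequently, there is $C_0$, independent of $\varepsilon\in(0,\frac12]$, such that an iterate with*

$$\max\{\operatorname{dist}(x_k,x^*),\ \|\operatorname{grad}f(x_k)\|,\ |f(x_k)-f(x^*)|\}\le\varepsilon$$

*is produced within $C_0+W\log_2\log_2(1/\varepsilon)$ evaluations.*

*Proof.* Choose $k_0\ge q_*$ with $\mu_{k_0}\le\mu_*$. By Theorem 2, the point $x_{k_0}$ is reached after finitely many evaluations.

For $k\ge k_0$, property (3.6) and Lemma 5 show that Step 1 succeeds with some $q\le q_*$. A trial with a given $q$ uses at most $(12q+1)J_q$ cycles, and one further gradient and one function value for (3.4). This gives the bound $W$. Moreover, $\mu_{k+1}=\mu_k^2$, so $\mu_k\le2^{-2^{k-k_0}}$.

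Whichever $q\le q_*$ is accepted, the second test in (3.4) implies

$$\operatorname{dist}(x_k,x_{k+1})\le C\mu_k^{1/(2q_*)}.$$

These bounds are summable, and their tail from $k$ is $O(\mu_k^{1/(2q_*)})$. Since $K$ is compact, the sequence converges to some $x^*\in K$, and (4.5) holds. Theorem 2 shows that $x^*$ is critical and gives the bound on $f(x^*)$.

Near $x^*$, both $\|\operatorname{grad}f(x)\|$ and $|f(x)-f(x^*)|$ are $O(\operatorname{dist}(x,x^*))$. By (4.5), all three errors are at most $\varepsilon$ once $2^{k-k_0}\ge2q_*\log_2(C/\varepsilon)$. This takes at most $\log_2\log_2(1/\varepsilon)+O(1)$ iterations after $k_0$. □

Theorem 3 does not exclude convergence to a saddle point. Strict saddles can be excluded at the cost of a curvature test, which uses second-order information.

**Corollary 1.** *In the setting of Theorem 3, require each new point $x$, with its new parameter $\nu$, to satisfy also*

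$$\lambda_{\min}(\operatorname{Hess}f_\nu(x))\ge-\nu^2. \tag{4.6}$$

*That is, add (4.6) to the tests (3.4), and use a safeguard that delivers it together with (3.3), such as a second-order trust-region method [24]. Then the conclusions of Theorem 3 hold, with at most $q_*$ additional curvature tests in each iteration $k\ge k_0$, and $\operatorname{Hess}f(x^*)$ is positive semidefinite.*

*Proof.* We check that the successful trial in Lemma 5 also passes (4.6). The smallest eigenvalue of $\operatorname{Hess}f_\nu$ is Lipschitz on compact sets, uniformly for $0<\nu\le1$. By (4.1) and (4.6) at $x$, the smallest eigenvalue of $\operatorname{Hess}f_\mu(\chi(t))$ is at least $-2\mu^2$. By Lemma 3(i), all its eigenvalues have modulus at least $\mu/C$. This Hessian is therefore positive definite.

The operator $\operatorname{Hess}f_{\tau^q}(\chi(\tau))$ is continuous and nonsingular for $0<\tau\le t$, so it is positive definite at $\tau=t^2$. By (4.4),

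$$\lambda_{\min}(\operatorname{Hess}f_{\mu^2}(x^+))\ge-Ct\mu^{12}\ge-\mu^4.$$

The proof of Theorem 3 now applies unchanged. Passing to the limit in (4.6) gives the last assertion. □

## 5. Applications

We now identify cases in which the limit is a minimizer or the index can be bounded.

### 5.1. Analytic objectives

**Corollary 2.** *Let $f$ be real analytic and satisfy Assumption 1. Then Theorem 3 applies for almost every anchor. If $f_{\mu_0}(z)+2\mu_0$ is sufficiently close to $\min f$, the limit is a global minimizer. If $\mathcal M=\mathbb R^d$ and $f$ is a polynomial of degree $D\ge2$, almost every anchor has index at most $(D-1)^d$.*

*Proof.* Assumption 2(a) holds everywhere. By the Łojasiewicz inequality (see [9]), each minimizer has a neighborhood in which $|f-\min f|^{\vartheta}\le C\|\operatorname{grad}f\|$ for some $\vartheta\in(0,1)$. All critical points in these neighborhoods are minimizers. By compactness, the neighborhoods cover every sublevel set whose level is close enough to $\min f$. This proves the second assertion.

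For a polynomial, take an analytic branch $X$ from Lemma 1, with its integer $q$ as small as possible, and extend it to complex $(t,b)$. The identity $\nabla f(X)+t^q(X-b)=0$ persists. Differentiation in $b$ gives

$$(\nabla^2f(X)+t^qI)\,\partial_bX=t^qI.$$

Hence, for $t\ne0$, the points $X(\zeta t,b)$ with $\zeta^q=1$ are nonsingular solutions of one system of $d$ equations of degree at most $D-1$. If two of these maps coincided identically, $X$ would be a power series in $t^r$ and $b-a$ for some divisor $r>1$ of $q$. This would contradict the minimality of $q$. The $q$ points are therefore distinct for some $(t,b)$, and Bézout's theorem gives $q\le(D-1)^d$. □

On a compact manifold, we may take $K=\mathcal M$ and $\bar f$ arbitrarily large, so (3.5) imposes no restriction. Corollary 2 thus covers the test problems P1–P4 and P6 of [8] for all data and all starting points, with the Grassmann manifold embedded by orthogonal projectors. This includes repeated eigenvalues, for which uniform retraction-convexity can fail. It also covers $\|BB^{\mathsf T}-A\|_F^2$ with any number of columns in $B$, and objectives with curved or singular valleys, such as

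$$f(x)=(x_1-x_2^2)^2+(x_2^3-x_3^2)^2+x_3^{100}.$$

### 5.2. Smooth objectives with finite-order growth

**Corollary 3.** *Suppose that Assumption 1 holds, that the $C^\infty$ function $f$ has a unique global minimizer $\bar x$, and that*

$$f(x)-f(\bar x)\ge c\operatorname{dist}(x,\bar x)^p$$

*near $\bar x$, for some $c>0$ and some integer $p\ge2$. If $\bar f$ is sufficiently close to $f(\bar x)$, then Theorem 3 applies with $x^*=\bar x$. If $p=4$, almost every anchor is admissible with index $3$. In that case, the number of evaluations is $C_0+O(d\log\log(1/\varepsilon))$ with an absolute implied constant.*

*Proof.* Work in a chart centered at $\bar x$, and let $\partial$ denote the coordinate gradient. Let $T$ be the Taylor polynomial of degree $p$ of $f-f(\bar x)$. Then $T(x)\ge c'|x|^p$ near $0$ for some $c'>0$. The Bochnak–Łojasiewicz inequality [25] states that an analytic function vanishing at $0$ satisfies $|x|\,|\partial T(x)|\ge\frac12|T(x)|$ near $0$. Since $\partial f-\partial T=O(|x|^p)$, Assumption 2(b) holds at $\bar x$ with $s=p-1$. For $\bar f$ close to $f(\bar x)$, the set $K$ lies in this neighborhood and contains no other critical point. This proves the first assertion.

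Now let $p=4$. If the Hessian at $\bar x$ is nonsingular, the implicit function theorem gives a single branch with $q=1$. Otherwise, the Morse lemma with parameters [26, Lemma C.6.1] provides smooth coordinates $(v,u)$ in which

$$f=f(\bar x)+\tfrac12|v|^2+F(u),$$

where $F$ vanishes at $0$ together with its first two derivatives. Fourth-order growth forces $F=F_4+O(|u|^5)$, with $F_4$ a positive definite quartic form. Euler's identity then gives $|\partial F(u)|\ge c''|u|^3$ near $0$. Hence every critical point of $f+\mu\psi_b$ in $K$, for bounded $b$, satisfies $|v|+|u|^3\le C\mu$.

Substitute $\mu=t^3$, $v=t^3y$ and $u=tw$. Then $(y,w)$ stays bounded, and the critical point equations become

$$y+\partial_v\psi_b(t^3y,tw)=0,\qquad t^{-3}\partial F(tw)+\partial_u\psi_b(t^3y,tw)=0.$$

They extend smoothly to $t=0$, where they read $y=-\partial_v\psi_b(0)$ and $\partial F_4(w)=-\partial_u\psi_b(0)$.

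The affine map $b\mapsto-\partial_u\psi_b(0)$ is surjective. By Sard's theorem, its value at almost every $a$ is a regular value of the proper map $\partial F_4$. For such $a$, the system at $(t,b)=(0,a)$ has finitely many solutions, all nonsingular. The implicit function theorem continues each of them smoothly in $(t,b)$. Since $(y,w)$ is bounded, these continuations account for all critical points in $K$ when $(t,b)$ is close to $(0,a)$. They are branches with $q_i=3$. □

## 6. Conclusions

Nondegeneracy is not needed for a double-logarithmic evaluation count with a fixed number of stored vectors. On a compact sublevel set whose critical points are analytic or of finite order, almost every anchor gives regularization paths that are smooth in a root of $\mu$ and have condition number $O(1/\mu)$. In exact arithmetic, restarted CG cycles sample these paths at a cost independent of $\mu$, and extrapolation eventually squares $\mu$ at every iteration. Two questions remain open here: how to bound the work done before this regime begins, and how to obtain a variant that is stable in fixed precision.

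## References

1. P. A. Absil, R. Mahony, R. Sepulchre, *Optimization algorithms on matrix manifolds*, Princeton University Press, 2008.
2. D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, *Math. Program.*, 2025. https://doi.org/10.1007/s10107-025-02290-5
3. M. R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Natl. Bur. Stand.*, **49** (1952), 409–436.
4. A. I. Cohen, Rate of convergence of several conjugate gradient algorithms, *SIAM J. Numer. Anal.*, **9** (1972), 248–259.
5. S. T. Smith, Optimization techniques on Riemannian manifolds, *Fields Inst. Commun.*, **3** (1994), 113–136.
6. Y. X. Yuan, J. Stoer, A subspace study on conjugate gradient algorithms, *Z. Angew. Math. Mech.*, **75** (1995), 69–77.
7. Y. Dai, C. Kou, A Barzilai-Borwein conjugate gradient method, *Sci. China Math.*, **59** (2016), 1511–1524.
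8. S. Xing, H. Chen, C. Tang, A subspace minimization Riemannian conjugate gradient method with nonmonotone Wolfe line search and a restart strategy, *AIMS Math.*, **11** (2026), 24194–24224. https://doi.org/10.3934/math.2026977
9. H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.*, **116** (2009), 5–16.
10. Q. Rebjock, N. Boumal, Fast convergence of trust-regions to non-isolated minima via analysis of CG on indefinite matrices, *Math. Program.*, 2025.
11. D. Davis, D. Drusvyatskiy, A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity, arXiv:2604.13393, 2026.
12. A. Griewank, On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Rev.*, **27** (1985), 537–563.
13. A. Leykin, J. Verschelde, A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, *Theoret. Comput. Sci.*, **359** (2006), 111–122.
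14. N. Doikov, Yu. Nesterov, Local convergence of tensor methods, *Math. Program.*, **193** (2022), 315–336.
15. I. Necoara, D. Lupu, General higher-order majorization-minimization algorithms for (non)convex optimization, arXiv preprint, 2020.
16. A. V. Fiacco, G. P. McCormick, *Nonlinear programming: sequential unconstrained minimization techniques*, Wiley, 1968.
17. A. P. Morgan, A. J. Sommese, C. W. Wampler, A power series method for computing singular solutions to nonlinear analytic systems, *Numer. Math.*, **63** (1992), 391–409.
18. J. Stoer, M. Wechs, S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Math. Oper. Res.*, **23** (1998), 832–862.
19. S. Basu, A. Mohammad-Nezhad, On the complexity of analyticity in semi-definite optimization, *Adv. Appl. Math.*, **156** (2024), 102670.
20. W. Pawłucki, Le théorème de Puiseux pour une application sous-analytique, *Bull. Polish Acad. Sci. Math.*, **32** (1984), 555–560.
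21. K. Sikorski, G. M. Trojan, Asymptotic near optimality of the bisection method, *Numer. Math.*, **57** (1990), 421–433.
22. L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497–540.
23. E. J. Craig, The N-step iteration procedures, *J. Math. and Phys.*, **34** (1955), 64–73.
24. N. Boumal, P. A. Absil, C. Cartis, Global rates of convergence for nonconvex optimization on manifolds, *IMA J. Numer. Anal.*, **39** (2019), 1–33.
25. J. Bochnak, S. Łojasiewicz, A converse of the Kuiper–Kuo theorem, In: *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics 192, Springer, 1971, 254–261.
26. L. Hörmander, *The analysis of linear partial differential operators III*, Springer, 1985.
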